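# Logarithmic cusp of the gap and force distributions in the mean field theory of jamming of weakly nonspherical particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the jamming point of spheres, the distributions of gaps and forces follow power laws. Replica calculations on the polydisperse perceptron, a mean field model of nonspherical particles, predict that any asphericity $\Delta>0$ makes both distributions finite and regular. We determine how regular they are, for the equilibrium jamming point of the non-convex model ($\sigma<0$) in the thermodynamic limit. Both densities are bounded and have modulus of continuity $h\log(1/h)$. For every $\sigma<0$ and all sufficiently small $\Delta>0$, this modulus cannot be improved: both densities have a logarithmic cusp with infinite slope at the origin. We compute the amplitudes exactly. For the forces, the amplitude depends only on the contact number and on the density at zero force. The proof starts from the recently established finite temperature free energy of the spherical perceptron and uses no scaling ansatz.

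## 1. Introduction

Athermal repulsive particles become rigid when they are compressed beyond the jamming point. Frictionless spheres are isostatic at this point [1]. Their small gaps and weak forces are distributed as $g(h)\sim h^{-\gamma}$ and $P(f)\sim f^{\theta}$, which reflects the marginal stability of the packing [2].

The exponents were computed from the full replica symmetry breaking (RSB) solution of hard spheres in infinite dimensions [3]. The same values appear in a simpler model, the non-convex spherical perceptron [4, 5]. Part of this theory is now rigorous. Parisi and Zamponi proved a relation between the exponents within the scaling equations [6]. Two preprints by OpenAI establish the free energy of the perceptron for bounded potentials [7] and the power laws at its isostatic jamming point for $\sigma=-1$ [8].

Nonspherical particles such as ellipsoids are not isostatic at jamming [9]. Brito *et al.* [10] modelled them by the polydisperse perceptron, which Ikeda, Urbani and Zamponi [11] analyzed in detail with the replica method. A main conclusion of these works is that asphericity cuts off the power laws, leaving $g$ and $P$ finite and regular. The review [12] goes further and describes the gap distribution as analytic. To our knowledge, no rigorous result on this regularity is available.

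Here we prove that the two distributions are finite and continuous. We also prove that, for $\sigma<0$ and small enough $\Delta>0$, they are neither Lipschitz nor differentiable at the origin. If $z$ is the number of contacts per translational degree of freedom, then

$$P(f)-P(0)\sim\frac{P(0)^2}{4\pi(\sqrt z-1)}\,f\log\frac1f\qquad(f\to0),$$

and a similar law of opposite sign holds for $g$. A small asphericity therefore weakens the singularity of spheres without removing it.

The cusp comes from the solution called "regular" in [5, 11], in which the Parisi function diverges as $(1-q)^{-1/2}$. The levels of the hierarchy with $1-q$ of order $t$ change the gap density by an amount of order $\sqrt t$, across a window of width $\sqrt t$. Each decade of $t$ thus adds the same amount to the slope at contact. To make this into a proof, we show that the levels accumulate at $q=1$, and we derive the square root divergence that was assumed in [5, 11].

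The only input specific to the perceptron is the theorem of [7], stated in Appendix B. The control representation that we use comes from [13, 14], and our optimality conditions follow those for spherical spin glasses [15, 16]. A martingale description of the forces, and the identification of the gap law by perturbing the potential, are also used in [8].

Section 2 defines the model and states the theorem. Section 3 gives the zero temperature equations. Section 4 shows that the RSB levels accumulate at $q=1$ when $\Delta$ is small, and Section 5 derives the cusp. Section 6 discusses the result. Technical proofs are in the appendices.

## 2. The polydisperse perceptron model and the main result

We write $s_-=\max(-s,0)$, $\gamma_t$ for the centered Gaussian density of variance $t$, and $\Phi$ for the standard normal distribution function. From here on, $A\sim B$ means $A/B\to1$.

Let $\xi^1,\dots,\xi^M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $M=\lfloor\alpha N\rfloor$. The variables are $x\in\mathbb R^N$ and $R\in\mathbb R^M$, with $|x|^2=N$ and $|R|^2=M$. The gaps and the cost function are [11]

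$$h_\mu=r_\mu-\Delta R_\mu,\qquad r_\mu=\frac{x\cdot\xi^\mu}{\sqrt N}-\sigma,\qquad U_N=\sum_\mu v(h_\mu),\qquad v(h)=\tfrac12h_-^2 .$$

We always take $\sigma<0$, and we set $G(\sigma)=\int_{-\infty}^0h^2\gamma_1(h+\sigma)\,dh$.

The variables $R$ can be eliminated. Indeed, $\sqrt{2U_N}$ is the distance from $r-\Delta R$ to the positive orthant, so its minimum over $R$ is $\max(|r_-|-\Delta\sqrt M,0)$. When $0<\Delta\sqrt M\le|r_-|$, the only minimizer is $R=-\sqrt M\,r_-/|r_-|$. Hence a sample jams at

$$\Delta_N=\Big(\frac2M\min_xW_N\Big)^{1/2},\qquad W_N(x)=\sum_\mu v(r_\mu).$$

For $\Delta\le\Delta_N$, the ground state vector $x$ minimizes $W_N$. The positive gaps are the positive $r_\mu$. The contacts are the indices with $r_\mu<0$, and their overlaps are proportional to $|r_\mu|$. With the normalization of [11], the forces are

$$f_\mu=\frac{(r_\mu)_-}{N^{-1}\sum_{\mu'}(r_{\mu'})_-}.$$

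These quantities do not depend on $\Delta<\Delta_N$, and they define the gaps and forces at the jamming point $\Delta=\Delta_N$.

We show in Section 3 that for $0<\Delta<\sqrt{G(\sigma)}$ there is a unique density $\alpha_J(\sigma,\Delta)$ for which $\Delta_N\to\Delta$ in probability. This defines the jamming line.

**Theorem.** *Let $\sigma<0$, $0<\Delta<\sqrt{G(\sigma)}$ and $\alpha=\alpha_J(\sigma,\Delta)$, and take each sample at its jamming point. As $N\to\infty$, the number of contacts divided by $N$ converges in probability to a constant $z\in(0,\alpha)$. The empirical laws of the positive gaps and of the contact forces converge weakly, in probability, to laws with densities $g$ and $P$ on $[0,\infty)$.*

*(a) The densities are bounded and strictly positive. Both satisfy, with $C=C(\sigma,\Delta)$,*

$$|g(h)-g(h')|\le C\,|h-h'|\log\frac1{|h-h'|}\qquad\text{for }0<|h-h'|\le\tfrac12 .$$

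*(b) Either both densities are Lipschitz, or $z>1$ and, as $f,h\downarrow0$,*

$$P(f)-P(0)\sim\frac{P(0)^2}{4\pi(\sqrt z-1)}\,f\log\frac1f,\tag{1}$$

$$g(h)-g(0)\sim-\frac{\alpha-z}{z}\,\frac{g(0)^2}{4\pi(\sqrt z-1)}\,h\log\frac1h.\tag{2}$$

*(c) For every $\sigma<0$ there is $\Delta_0(\sigma)>0$ such that (1) and (2) hold for all $0<\Delta<\Delta_0(\sigma)$. In this range $\alpha\le4/G(\sigma)$ and $0<\sqrt z-1\le\alpha^{3/4}\Delta^{1/2}$.*

Part (c) shows that the modulus in (a) is optimal. It also shows that the coefficient $1/(\sqrt z-1)$ grows at least as fast as $\Delta^{-1/2}$ in the spherical limit. Equations (1) and (2) do not depend on the units chosen for forces and gaps.

## 3. Ground state energy and gap distribution

### 3.1 Variational formula

Let $\mathcal M$ be the set of finite measures $\nu=y(q)\,dq+\chi\,\delta_1$ on $[0,1]$, where $\chi\ge0$ and $y\ge0$ is nondecreasing and right-continuous. Put

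$$\lambda(q)=\nu([q,1]),\qquad t=1-q,\qquad\Lambda(t)=\int_{1-t}^1y(q)\,dq .$$

Let $B$ be a standard Brownian motion. For a potential $\omega$ that is bounded below, define

$$\mathcal V_\omega(\nu)=\inf_a\mathbb E\Big[\omega\Big(B_1-\sigma+\int a\,d\nu\Big)+\frac12\int a^2d\nu\Big],\qquad\mathcal E_\omega(\nu)=\alpha\mathcal V_\omega(\nu)-\frac12\int_0^1\frac{dq}{\lambda(q)} .$$

The infimum is over progressively measurable controls with $\mathbb E\int a^2d\nu<\infty$. We set $e(\alpha)=\sup_{\mathcal M}\mathcal E_v$.

The optimal control is given by the differentiated Parisi equation. For functions of $(q,h)$, primes denote derivatives in $h$.

**Lemma 1.** *For $\nu\in\mathcal M$ there is a continuous function $u$ on $[0,1]\times\mathbb R$, locally Lipschitz in $q<1$, that solves*

$$\partial_qu+\tfrac12u''+y\,uu'=0,\qquad u(1,h)=\frac{h_-}{1+\chi}.$$

*The function $c=-u'$ and all its $h$-derivatives are bounded for $q\le1-\delta$, for each $\delta>0$. Moreover*

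$$0\le u\le h_-+\sqrt t,\qquad0\le c\le\frac1{1+\lambda},\qquad u''\ge0 .$$

*On intervals where $y$ is constant, $u$ is given by the Cole–Hopf formula.*

The proof is in Appendix A. Let $dX_q=y\,u(q,X_q)\,dq+dB_q$ with $X_0=-\sigma$, and write $u_q=u(q,X_q)$ and $c_q=c(q,X_q)$. Itô's formula gives

$$du_q=-c_q\,dB_q,\qquad dc_q=y\,c_q^2\,dq-u''(q,X_q)\,dB_q.\tag{3}$$

Set $Y=X_1+\chi u_1$. Thus $Y=X_1$ if $X_1\ge0$, and $Y=X_1/(1+\chi)$ otherwise.

For every real $s$ we have $v(s)\ge-u_1s-u_1^2/2$, with equality at $s=Y$. Take any $\nu'\in\mathcal M$ and any control $a$, and let $Y^a=B_1-\sigma+\int a\,d\nu'$. Since $u_q$ is a martingale,

$$\begin{aligned}\mathbb E\Big[-u_1Y^a-\frac{u_1^2}2+\frac12\int a^2d\nu'\Big]={}&\mathbb E\Big[u_1(\sigma-B_1)-\frac{u_1^2}2\Big]-\frac12\int\mathbb Eu_q^2\,d\nu'\\&+\frac12\,\mathbb E\int(a_q-u_q)^2d\nu'.\end{aligned}\tag{4}$$

It follows that $a_q=u_q$ is optimal for $\nu$, and that

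$$\mathcal V_v(\nu')\ge\mathcal V_v(\nu)-\frac12\int\mathbb Eu_q^2\,d(\nu'-\nu).\tag{5}$$

**Proposition 2.** *We have $N^{-1}\min W_N\to e(\alpha)$ in probability. If $e(\alpha)>0$, then $\mathcal E_v$ has a maximizer $\nu\in\mathcal M$. The empirical law of the $r_\mu$ at any minimizer of $W_N$ then converges weakly, in probability, to the law of $Y$.*

The proof is in Appendix B.

The function $e$ is convex, being a supremum of affine functions. It vanishes for $\alpha<1$, because $x$ can then be chosen orthogonal to all patterns. The trial measures $\chi\delta_1$ and the control $a=0$ give

$$\sqrt G-\alpha^{-1/2}\le\sqrt{2e/\alpha}\le\sqrt G .$$

Thus $\sqrt{2e/\alpha}$ is continuous, strictly increasing where it is positive, and tends to $\sqrt G$. For $0<\Delta<\sqrt G$, the equation $2e(\alpha)=\alpha\Delta^2$ therefore has a unique solution $\alpha_J$. It satisfies $\alpha_J\le(\sqrt G-\Delta)^{-2}$, which is the replica symmetric value of [11].

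From now on $\alpha=\alpha_J$, and $\nu$ is a maximizer.

### 3.2 Saddle point conditions

Define

$$F(q)=\alpha\,\mathbb Eu_q^2-\int_0^q\lambda^{-2},\qquad H(q)=\int_q^1F .$$

By (3), $F'=\alpha\mathbb Ec_q^2-\lambda^{-2}$ for $q<1$. We apply (5) to the measures $\nu+\varepsilon\delta_1$, $\nu+\varepsilon\mathbf 1_{[s,1)}dq$ and $(1\pm\varepsilon)\nu$, and let $\varepsilon\downarrow0$. This gives, respectively,

$$F(1)\ge0,\qquad H(s)\ge0,\qquad\int F\,d\nu=0 .$$

In particular, $\int_0^1\lambda^{-2}<\infty$. Let $dy$ be the Stieltjes measure of $y$ on $[0,1)$, including an atom $y(0)$ at zero. Since $\int F\,d\nu=\int H\,dy+\chi F(1)$, we have $H=0$ on the support of $dy$, and $\chi F(1)=0$.

We have $F(0)=\alpha u_0^2>0$. Otherwise the nonnegative martingale $u_q$ would vanish, giving $e\le0$. Since $H\ge0$ and $H'(0)<0$, it follows that $H(0)>0$. Hence $y=0$ on some interval $[0,q_0]$ with $0<q_0<1$. Every point of the support of $dy$ is therefore an interior minimum of $H$:

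$$H=F=0,\qquad F'\le0\qquad\text{on the support of }dy.\tag{6}$$

Next, $\chi>0$. If $\chi$ were zero, then $\int\lambda^{-2}<\infty$ would force $y$ to be unbounded, so the zeros of $F$ would accumulate at 1. This is impossible, because $F'\le\alpha-\lambda^{-2}\to-\infty$. Consequently $F(1)=0$. Evaluating $\mathcal E_v$ on the optimal control gives

$$\alpha\Delta^2=2e=\alpha\,\mathbb Eu_1^2+\int F\,d\nu=\int_0^1\lambda^{-2}\ge\lambda(0)^{-2}.\tag{7}$$

### 3.3 The density and the contact number

For $q\in[q_0,1]$, run the equation for $X$ backwards from the point $h$:

$$Z^h_s=h-(B_q-B_s)-\int_s^qy(s')\,u(s',Z^h_{s'})\,ds'.$$

For each Brownian path, $h\mapsto Z_s^h$ is the inverse of the forward flow. Its derivative is $\exp\int_s^qy\,c(s',Z^h_{s'})\,ds'$. The variable $X_{q_0}=B_{q_0}-\sigma$ is independent of the later increments, so $X_q$ has the density

$$\mathcal P(q,h)=\mathbb E\Big[\gamma_{q_0}(Z^h_{q_0}+\sigma)\exp\int_{q_0}^qy(s)\,c(s,Z^h_s)\,ds\Big].\tag{8}$$

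Since $y$ is integrable and $0\le c\le1$, this function is bounded, positive and continuous on $[q_0,1]\times\mathbb R$.

Put $n(h)=\alpha\mathcal P(1,h)$. Proposition 2 gives the limits in the theorem:

$$z=\int_{-\infty}^0n,\qquad g(h)=\frac{n(h)}{\alpha-z},\qquad P(f)=\frac{\ell\,n(-\ell f)}z,\qquad\ell=\int h_-\,n(h)\,dh.\tag{9}$$

The normalization of the forces converges because the empirical second moment of $(r_\mu)_-$ stays bounded.

By convexity of $u$, we have $c_q\to c_1:=\mathbf 1_{\{X_1<0\}}/(1+\chi)$ almost surely as $q\to1$. Hence $F'$ is continuous up to $q=1$. Since $H\ge0$ and $H(1)=H'(1)=0$,

$$F'(1)=\frac z{(1+\chi)^2}-\frac1{\chi^2}\le0.\tag{10}$$

Finally, (3) shows that $\alpha\mathbb Ec_q-1/\lambda(q)$ has derivative $yF'$. Integrating by parts and using (6), we get

$$\alpha\,\mathbb Ec_q-\frac1{\lambda(q)}=\zeta+y(q)F(q),\qquad\zeta:=\alpha c_0-\frac1{\lambda(0)}\le\alpha^{3/2}\Delta.\tag{11}$$

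The bound on $\zeta$ follows from Lemma 1 and (7). The left side of (11) equals $\zeta$ on the support of $dy$. It also equals $\zeta$ at $q=1$: this follows from $F(1)=0$ if $y$ is bounded, and by continuity along the support otherwise.

## 4. Replica symmetry breaking at small asphericity

We call $\nu$ *marginal* if the support of $dy$ accumulates at $q=1$.

**Proposition 3.** *For every $\sigma<0$ there is $\Delta_0\in(0,\sqrt G/2]$ such that $\nu$ is marginal whenever $0<\Delta<\Delta_0$.*

Suppose, on the contrary, that $\nu$ is not marginal along a sequence $\Delta\to0$. Along this sequence $\alpha\le4/G$ eventually.

The case $y\equiv0$ cannot occur. In that case $F(1)=0$ and (10) would give $\Phi(\sigma)\le G(\sigma)$. But for $\sigma<0$,

$$G(\sigma)=\Phi(\sigma)+\sigma\,[\gamma_1(\sigma)+\sigma\Phi(\sigma)]<\Phi(\sigma).$$

Thus the support of $dy$ has a largest point $q_*\in(0,1)$, and $y$ is a positive constant on $[q_*,1)$.

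### 4.1 A necessary condition on the last step

Put

$$\lambda_*=\lambda(q_*),\qquad b=\Big(\frac{1+\chi}{1+\lambda_*}\Big)^{1/2},\qquad\rho=1-b^2,\qquad S=\frac{X_{q_*}}{\sqrt{1-q_*}} .$$

Let $\Psi(s)=\int_0^\infty e^{sx-x^2/2}dx$, so that $\Psi'=1+s\Psi$. For $b\in[0,1]$ define

$$D=\Psi(s)+b\Psi(-bs),\qquad\vartheta=\frac{b\Psi(-bs)}D,\qquad m=\frac{\Psi'(-bs)}D,\qquad\tilde m=\frac{\Psi'(s)}D,$$

and set $Q=m\tilde m>0$ and $w=-m'$. Using $\Psi'=1+s\Psi$, one finds

$$\tilde m-m=s,\qquad(\log D)'=s+\rho m,\qquad w=\vartheta+\rho Q.\tag{12}$$

On $[q_*,1]$, the Cole–Hopf formula shows that $X$ is a Brownian motion reweighted by $\exp[-y\,(X_1)_-^2/(2(1+\chi))]$. Given $S=s$, the normalizing factor is $\gamma_1(s)D(s)$. Therefore

$$(1+\lambda_*)\,c_{q_*}=w(S),\qquad\mathbb P(X_1<0\mid S)=\vartheta(S).$$

In the expectations below, all functions are evaluated at $S$. Equation (11), at $q_*$ and at 1, becomes

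$$\alpha\mathbb Ew=(1+\lambda_*)\Big(\zeta+\frac1{\lambda_*}\Big),\qquad z=\alpha\mathbb E\vartheta=(1+\chi)\Big(\zeta+\frac1\chi\Big).$$

We combine these with (12), with $F'(q_*)\le0$ and with (10), respectively, and obtain

$$\alpha\mathbb EQ=(1+\lambda_*)\Big(\zeta-\frac1{\lambda_*\chi}\Big),\qquad\alpha\mathbb E[w(1-w)]\ge(1+\lambda_*)\Big(\zeta-\frac1{\lambda_*^2}\Big),\qquad\zeta\le\frac1{\chi^2}.\tag{13}$$

Since $Q>0$, we have $\zeta>1/(\lambda_*\chi)>\lambda_*^{-2}$. Thus $z>1$. By (11), $\zeta\to0$ and $\lambda_*\to\infty$ along the sequence.

Now observe that

$$\Big(\zeta-\frac1{\lambda_*^2}\Big)-\Big(1+\frac\chi{\lambda_*}\Big)\Big(\zeta-\frac1{\lambda_*\chi}\Big)=\frac\chi{\lambda_*}\Big(\frac1{\chi^2}-\zeta\Big)\ge0,$$

and that $\chi/\lambda_*=b^2-\rho/\lambda_*$. Hence (13) implies

$$\mathbb E\big[j_b-Q/\lambda_*\big]\le0,\qquad\text{where }j_b=(1+b^2)Q-w(1-w).\tag{14}$$

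The following elementary fact is proved in Appendix C.

**Lemma 4.** *For every $b\in[0,1]$, we have $j_b>0$ on $s\le0$ and $j_b\ge Q/2$ on $s\le-2$. Moreover $\int_{-\infty}^0j_b\,ds>\int_0^\infty(j_b)_-\,ds$.*

### 4.2 The last step cannot exist

Lemma 4 contradicts (14) once we know that the density of $S$ is almost nonincreasing. Let $\mathcal F$ be the distribution function of $S$.

*The function $\mathcal F$ is log-concave.* For small $\delta$, the maps $h\mapsto h+\delta\,y\,u(q,h)$ are convex and nondecreasing by Lemma 1. The Euler approximation of $X_{q_*}$ is therefore a convex function of the Gaussian increments. By Prékopa's theorem [17], its distribution function is log-concave, and this property passes to the limit. Thus $\mathcal F'=\mathcal F\mathcal R$, with $\mathcal R>0$ nonincreasing.

*For every $L$, $\mathbb P(|S|\le L)\to0$.* Suppose that this probability stays above some $\delta>0$ along a subsequence. The function $Q$ is bounded below on $[-L,L]$, uniformly in $b$. By (13), $(1+\lambda_*)\zeta$ is then bounded below, and

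$$b^2\le C\zeta\,(1+\zeta^{-1/2})\to0 .$$

We also have $\mathcal F(-L)\le(1-\delta)\mathcal F(L)$. Log-concavity gives $\mathcal F(L-2iL)\le(1-\delta)^i$ for every integer $i\ge1$. Since $\vartheta$ is decreasing,

$$z=\alpha\mathbb E\vartheta\le\alpha\big[(1-\delta)^i+\vartheta(L-2iL)\big].$$

At a fixed argument, $\vartheta\to0$ as $b\to0$. Hence $z\to0$, which contradicts $z>1$.

*Conclusion.* For $L>0$ we have $1/\alpha<\mathbb E\vartheta\le\mathcal F(L)+\Psi(0)/\Psi(L)$. We can therefore choose a subsequence along which $b\to b_\infty$ and $\mathcal F$ converges locally uniformly to a positive constant.

Put $\tilde j=j_b-Q/\lambda_*$. By Lemma 4 and compactness of $[-2,0]\times[0,1]$, eventually $\tilde j\ge0$ on $s\le0$. Dividing (14) by $\mathcal R(0)$ and using the monotonicity of $\mathcal R$, we get

$$\int_{-\infty}^0\tilde j\,\mathcal F\,ds\le\int_0^\infty\tilde j_-\,\mathcal F\,ds .$$

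The tail of the right side is uniformly small. Indeed, $\tilde j_-\le w$ once $\lambda_*\ge1$, and $\int_L^\infty w=m(L)\le1/\Psi(L)$. Fatou's lemma on the left side now gives $\int_{-\infty}^0j_{b_\infty}\le\int_0^\infty(j_{b_\infty})_-$. This contradicts Lemma 4 and proves Proposition 3. ∎

## 5. Scaling near $q=1$ and the cusp

In this section $\sigma$ and $\Delta$ are fixed, and constants may depend on them.

### 5.1 The boundary layer

**Lemma 5.** *The functions $\Gamma_t(s)=(1+\chi)\sqrt t\;u''(1-t,s\sqrt t)$ are uniformly bounded. As $t\to0$, they converge to $\gamma_1$ locally uniformly and in $L^1$.*

*Proof.* Start the diffusion at $X_q=h$. Its derivative with respect to $h$ is $J_p=\exp(-\int_q^py\,c)$, which lies in $[e^{-\Lambda(t)},1]$. For bounded $\phi$ and $q<p<1$, the Bismut–Elworthy–Li formula [18] reads

$$\partial_h\mathbb E\phi(X_p)=\mathbb E[\phi(X_p)\Pi_p],\qquad\Pi_p=\frac1{p-q}\int_q^pJ\,dB,\qquad\|\Pi_p\|_2\le\frac1{\sqrt{p-q}}.\tag{15}$$

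By (3), $c(q,h)=\mathbb Ec_p-\int_q^py(p')\,\mathbb Ec_{p'}^2\,dp'$. We differentiate in $h$. The contribution of the integral is at most

$$\int_q^1\frac{y(p)\,dp}{\sqrt{p-q}}\le\frac{2\Lambda(t)}{\sqrt t},$$

by Chebyshev's integral inequality, since $y$ is nondecreasing. Thus

$$\sqrt t\,\big|u''(q,h)+\mathbb E[c_p\Pi_p]\big|\le2\Lambda(t).$$

Letting $p\to1$ gives the uniform bound.

Now take $h=s\sqrt t$ with $s$ bounded, and let $\eta=(B_1-B_q)/\sqrt t$. The total drift $\int_q^1y\,u_p\,dp$ is nonnegative, with mean $\Lambda(t)u(q,h)=o(\sqrt t)$. Therefore $X_1/\sqrt t-s-\eta\to0$ in probability. Also $\sqrt t\,\Pi_1-\eta\to0$ in $L^2$.

As $p\to1$, the variable $(1+\chi)c_p\in[0,1]$ tends to $\mathbf 1_{\{X_1<0\}}$ on the event $X_1\ne0$. Hence

$$\Gamma_t(s)\to-\mathbb E\big[\eta\,\mathbf 1_{\{s+\eta<0\}}\big]=\gamma_1(s),$$

uniformly for bounded $s$. Finally, $\Gamma_t\ge0$ and $\int\Gamma_t\le1$ by Lemma 1, so Scheffé's lemma gives convergence in $L^1$. ∎

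### 5.2 Derivation of the regular solution

**Proposition 6.** *If $\nu$ is marginal, then $z=(1+1/\chi)^2$ and*

$$y(q)\sim\frac{\mathcal Y}{\sqrt{1-q}}\quad(q\to1),\qquad\mathcal Y=\frac{n(0)\,\chi^3}{4\sqrt\pi\,(1+\chi)}.\tag{16}$$

This is the regular solution of [11], whose $K$ is our $\chi$ and whose $y$ is our $y/\chi$. We do not assume that $y$ is continuous or strictly increasing.

*Proof.* By (6) and Rolle's theorem, the zeros of $F'$ accumulate at 1. Thus (10) is an equality, which gives $z$.

Let $\hat H(t)=H(1-t)$. Since $F'(1)=0$, equation (3) gives

$$\hat H''(t)=-F'(1-t)=\int_{1-t}^1\Big[\alpha\,\mathbb E\,u''(q,X_q)^2+2y\,\big(\alpha\mathbb Ec_q^3-\lambda^{-3}\big)\Big]dq .$$

We use Lemma 5, the boundedness and continuity of $\mathcal P$, and $\int\gamma_1^2=1/(2\sqrt\pi)$. As $q\to1$,

$$\alpha\,\mathbb E\,u''(q,X_q)^2\sim\frac{n(0)}{2(1+\chi)^2\sqrt{\pi(1-q)}},\qquad\alpha\mathbb Ec_q^3-\lambda^{-3}\to-\frac1{\chi^3(1+\chi)} .$$

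With $\phi(t)=2\mathcal Y\sqrt t-\Lambda(t)$, we obtain

$$\tfrac12\chi^3(1+\chi)\,\hat H''(t)=\phi(t)+o\big(\sqrt t+\Lambda(t)\big).\tag{17}$$

In particular, $\Lambda(t)\sim2\mathcal Y\sqrt t$ along the zeros of $\hat H''$. It remains to show that these zeros are dense enough.

Let $\mathcal K$ be the set of $t$ for which $1-t$ lies in the support of $dy$. Let $(t_1,t_2)$ be a component of its complement with both ends in $\mathcal K$. On this interval $\Lambda$ is affine, so $\phi$ is concave. By (6), $\hat H=\hat H'=0$ at both ends. Since $\hat H\ge0$,

$$\int_{t_1}^{t_2}\hat H''\phi=\int_{t_1}^{t_2}\hat H\phi''\le0 .$$

Insert (17) and use $\Lambda\le2\mathcal Y\sqrt t+|\phi|$. The Cauchy–Schwarz inequality then shows that the root mean square of $\phi$ on $(t_1,t_2)$ is $o(\sqrt{t_2})$ as $t_2\to0$.

On the other hand, suppose that $t_1\le(1-\delta)t_2$. By scaling, the root mean square distance from $\sqrt t$ to the affine functions on $(t_1,t_2)$ is at least $c_\delta\sqrt{t_2}$, with $c_\delta>0$. We conclude that $t_1/t_2\to1$ as $t_2\to0$.

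Thus, for every $\delta>0$ and all small $t$, each of the intervals $[(1-\delta)t,t]$ and $[t,(1+\delta)t]$ contains two points of $\mathcal K$. By Rolle's theorem, each contains a zero of $\hat H''$. Since $\Lambda$ is monotone, $\Lambda(t)\sim2\mathcal Y\sqrt t$ as $t\to0$. Since $y$ is monotone, the monotone density theorem gives (16). ∎

### 5.3 Proof of the theorem

Take $q=1$ in (8):

$$n(h)=\alpha\,\mathbb E\big[\gamma_{q_0}(Z^h_{q_0}+\sigma)\,e^{I(h)}\big],\qquad I(h)=\int_0^{1-q_0}y(1-t)\,c(1-t,Z^h_{1-t})\,dt .$$

Here $0\le I\le\lambda(0)$ and $1\le\partial_hZ^h_{1-t}\le e^{\Lambda(t)}$. By Lemma 5, for every Brownian path,

$$|I(h)-I(h')|\le C\int_0^1y(1-t)\min\Big(1,\frac{|h-h'|}{\sqrt t}\Big)dt.\tag{18}$$

If $\nu$ is not marginal, then $y$ is bounded, and (18) shows that $n$ is Lipschitz. If $\nu$ is marginal, then $y(1-t)\le C/\sqrt t$. For $|h-h'|\le1/2$, the right side of (18) is then at most $C|h-h'|\log(1/|h-h'|)$. Together with (9), this proves (a).

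Suppose now that $\nu$ is marginal. Let $\Omega=\alpha\gamma_{q_0}(Z^0_{q_0}+\sigma)e^{I(0)}$. This is a bounded random variable with mean $n(0)$. By (18),

$$n(h)-n(0)=\mathbb E\big[\Omega\,(I(h)-I(0))\big]+O(|h|).$$

The times $t\le h^2$ contribute at most $\Lambda(h^2)=O(|h|)$ to $I(h)-I(0)$. For the other times we use $c'=-u''$, which gives

$$n(h)-n(0)=-\int_0^hdh'\int_{h^2}^{1-q_0}\frac{dt}t\,A(t,h')+O(|h|),\tag{19}$$

$$A(t,h')=\frac{\sqrt t\,y(1-t)}{1+\chi}\;\mathbb E\Big[\Omega\;\Gamma_t\Big(\frac{Z^{h'}_{1-t}}{\sqrt t}\Big)\,\partial_{h'}Z^{h'}_{1-t}\Big].$$

The function $A$ is bounded. We compute its limit when $t\to0$ and $h'/\sqrt t\to0$.

Let $\eta_t=(B_1-B_{1-t})/\sqrt t$. The drift accumulated by $Z^{h'}$ on $[1-t,1]$ is at most $\Lambda(t)\big(\sqrt t+\sup_{[1-t,1]}|Z^{h'}|\big)$. Hence $Z^{h'}_{1-t}/\sqrt t+\eta_t\to0$ in probability.

The conditional expectation of $\Omega$ given $(B_s)_{s\le1-t}$ is independent of $\eta_t$, and it converges to $\Omega$ in $L^1$. Lemma 5 and (16) therefore give

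$$A(t,h')\to\frac{\mathcal Y}{1+\chi}\,n(0)\int\gamma_1^2=\frac{n(0)\,\mathcal Y}{2\sqrt\pi\,(1+\chi)} .$$

For large fixed $L$, the function $A$ is uniformly close to this limit when $Lh^2\le t\le1/L$ and $|h'|\le|h|$. This range of $t$ has logarithmic length $2\log(1/|h|)-2\log L$. The other times contribute $O(|h|\log L)$ to (19).

Let $h\to0$ and then $L\to\infty$. Using (16), together with $\chi^2/(1+\chi)^2=1/z$ and $\chi=1/(\sqrt z-1)$, we find

$$n(h)-n(0)\sim-\frac{n(0)^2}{4\pi z(\sqrt z-1)}\;h\log\frac1{|h|}\qquad(h\to0^\pm).\tag{20}$$

Substituting (20) in (9) gives (1) and (2), which proves (b).

By Proposition 3, $\nu$ is marginal for $0<\Delta<\Delta_0$. Equation (11) at $q=1$ then gives

$$(\sqrt z-1)^2=\chi^{-2}=\zeta\le\alpha^{3/2}\Delta .$$

Since $\Delta_0\le\sqrt G/2$, we also have $\alpha\le4/G$. This proves (c). ∎

## 6. Summary and discussions

We have determined the optimal modulus of continuity of the gap and force distributions at the non-convex jamming point of the polydisperse perceptron with small asphericity. The distributions are finite, as predicted in [10, 11], and the regular RSB solution is correct. That same solution produces a logarithmic cusp. The regularity claimed in those works therefore cannot be strengthened to Lipschitz continuity, still less to analyticity.

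The ground state vector $x$ does not depend on $\Delta\le\Delta_N$. Equations (1) and (2) therefore also hold in the jammed phase, whenever $\alpha<\alpha_J(\sigma,\Delta_0)$. This includes the ordinary harmonic perceptron slightly above its jamming density.

Several questions remain open.

- **The range of asphericities.** Our proof of Proposition 3 uses compactness and gives no value for $\Delta_0(\sigma)$. For larger $\Delta$, we do not determine which alternative in (b) holds.

- **The scaling function.** The correction in (2) becomes comparable to $g(0)$ when $h$ is of order $(z-1)/g(0)$. With the scaling $g(0)\propto(z-1)^{-\psi\gamma}$ of [11], where $\psi=1/(1-\gamma)$, this is the crossover scale $(z-1)^\psi$ found there. This suggests that the universal function $p_0(s)$ of [11] has an $s\log|s|$ singularity. We have not proved this, since our estimates are not uniform in $\Delta$.

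- **Particle systems.** The theorem concerns equilibrium states of a mean field model. Equation (1) contains no parameter other than $P(0)$ and $z$, so it could be tested on packings of ellipsoids or breathing particles. Whether the cusp survives in finite dimensions, or out of equilibrium, is not settled here.

## Appendix A. Solution of the Parisi equation

We prove Lemma 1. Replace $y$ by the step function $y_i$ that equals $\lfloor iy\rfloor/i$ on $[0,1-1/i)$ and vanishes afterwards. Starting from $\varphi(1,h)=v(h)/(1+\chi)$, define on each step

$$e^{-y_i\varphi(q,\cdot)}=\gamma_{p-q}*e^{-y_i\varphi(p,\cdot)},\qquad q<p .$$

Where $y_i=0$, use $\varphi(q,\cdot)=\gamma_{p-q}*\varphi(p,\cdot)$. Then $u=-\varphi'$ solves the equation with $y_i$ in place of $y$.

Prékopa's theorem shows that $\varphi$ is convex. Differentiating twice expresses $\varphi''(q,\cdot)$ as an average of $\varphi''(p,\cdot)$, minus $y_i$ times a variance. Hence $0\le c\le1/(1+\chi)$.

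Let $\mathcal L=\partial_q+\frac12\partial_h^2+y_iu\,\partial_h$. For $l\ge1$, the function $\mathcal L\partial_h^lu$ equals $y_i$ times a polynomial in $\partial_hu,\dots,\partial_h^lu$. Suppose that these derivatives are bounded up to a time $p<1$. Itô's formula and (15) then bound $\partial_h^{l+1}u$ up to any earlier time. Since $y_i\le y(p)$ on $[0,p]$, induction gives bounds on all derivatives of $c$ for $q\le1-\delta$, uniformly in $i$.

Let $\lambda_i=\chi+\int_q^1y_i$. On $[1-1/i,1)$ we have $u''\ge0$ and $c\le1/(1+\lambda_i)$. The Feynman–Kac formula propagates both inequalities backwards, because

$$\mathcal Lu''=3y_ic\,u'',\qquad\mathcal L\Big(c-\frac1{1+\lambda_i}\Big)=y_i\Big(c+\frac1{1+\lambda_i}\Big)\Big(c-\frac1{1+\lambda_i}\Big).$$

For the diffusion started at $X_q=h$, we have $u(q,h)=\mathbb Eu(1,X_1)\ge0$. The drift is thus nonnegative, which gives $u\le h_-+\sqrt t$. Also,

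$$|u(q,h)-u(1,h)|\le\mathbb E|X_1-h|\le\sqrt t+\Lambda(t)\,u(q,h).$$

All these estimates are uniform in $i$. The Arzelà–Ascoli theorem gives a subsequential limit with the stated properties. Each $y_i$ is constant wherever $y$ is constant before $1-1/i$, so the Cole–Hopf formula also passes to the limit. ∎

## Appendix B. The zero temperature limit

We prove Proposition 2. The input is the main theorem of [7]. We rewrite it in our variables: its potential is $-\omega(\cdot-\sigma)$, its order parameter is $y/\beta$, and its control is $\beta a$.

**Theorem [7].** *Let $\alpha,\beta>0$, let $\omega$ be bounded and continuous, and let $dx$ be the uniform probability measure on $|x|^2=N$. Then $-(\beta N)^{-1}\log\int e^{-\beta\sum_\mu\omega(r_\mu)}dx$ converges in probability to*

$$e_\beta=\sup_y\Big[\alpha\mathcal V_\omega(y\,dq)-\frac12\int_0^1\Big(\frac1{\lambda(q)}-\frac1{\beta(1-q)}\Big)dq\Big],$$

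*where $y:[0,1]\to[0,\beta]$ is nondecreasing and $\lambda(q)=\int_q^1y$.*

**Step 1: bounded potentials.** Let $\omega$ be bounded and $L$-Lipschitz. We show that, in probability,

$$N^{-1}\min_x\sum_\mu\omega(r_\mu)\to\sup_{\mathcal M}\mathcal E_\omega.\tag{21}$$

With probability tending to one, the pattern matrix has norm $O(\sqrt N)$, so the energy is $O(\sqrt N)$-Lipschitz in $x$. A cap of radius $\sqrt N/\beta$ has measure at least $(C\beta)^{-N}$. The free energy and the minimum energy, divided by $N$, therefore differ by $O(\beta^{-1}\log\beta)$. It suffices to prove that $e_\beta\to\sup\mathcal E_\omega$.

For every finite measure $\nu$, the Lipschitz bound gives

$$\mathcal V_\omega(\nu+\varepsilon\delta_1)\ge\mathcal V_\omega(\nu)-L^2\varepsilon/2.\tag{22}$$

If $\lambda\le\beta t$, then $\lambda^{-1}-(\beta t)^{-1}\ge(\lambda+\varepsilon)^{-1}-(\beta t+\varepsilon)^{-1}$. Hence

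$$e_\beta\le\sup\mathcal E_\omega+\frac{\alpha L^2\varepsilon}2+\frac{\log(1+\beta/\varepsilon)}{2\beta},$$

which gives the upper limit.

Conversely, let $\nu\in\mathcal M$ be nonzero and let $\beta>\lambda(0)$. The concave function $\min(\lambda,\beta t)$ defines an admissible measure $\nu_\beta$. Its density is $y$ before some point $q_\beta\ge1-\lambda(0)/\beta$, and $\beta$ afterwards. The integral in $e_\beta$ is then at most $\int1/\lambda$.

Moving the mass of $\nu_\beta$ on $[q_\beta,1]$ to the point 1 does not increase $\mathcal V_\omega$, because one can replace the control by its average over this interval. The resulting measure is dominated by $\nu+\Lambda(1-q_\beta)\delta_1$. Enlarging a measure does not increase $\mathcal V_\omega$ either, because one can multiply the control by the Radon–Nikodym derivative. By (22), $\mathcal V_\omega(\nu_\beta)\ge\mathcal V_\omega(\nu)-o(1)$. This proves (21).

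**Step 2: upper bound for the harmonic potential.** Let $v_A=\min(v,A)$. By (21) and $v_A\le v$, with probability tending to one there is an $x$ with $\sum v_A(r_\mu)\le N(e+\varepsilon)$.

At most $N(e+\varepsilon)/A$ indices have $v(r_\mu)>A$. Reversing the signs of these patterns makes their gaps positive, and gives a sample with $\min W_N\le N(e+\varepsilon)$. Any fixed set of sign reversals preserves the law of the patterns. A union bound over these sets gives, for large $N$,

$$\mathbb P\big(\min W_N\le N(e+\varepsilon)\big)\ge e^{-N\varepsilon_A},\qquad\varepsilon_A\to0\text{ as }A\to\infty .$$

The variable $\sqrt{2\min W_N}$ is a 1-Lipschitz function of the patterns. Gaussian concentration, followed by $A\to\infty$ and $\varepsilon\to0$, gives $N^{-1}\min W_N\le e+o(1)$ in probability. This settles the case $e=0$.

**Step 3: existence of a maximizer.** Suppose that $e>0$. Every $\nu\in\mathcal M$ satisfies $\lambda(q)\ge(1-q)\lambda(0)$, and $\mathbb Eu_q^2$ is nondecreasing. By (5) and the representation formula of [13],

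$$\mathcal V_v(\nu)\le\mathcal V_v(\lambda(0)\,dq)=-\frac{\log\mathbb Ee^{-\lambda(0)v(B_1-\sigma)}}{\lambda(0)}\le\frac{\log2}{\lambda(0)} .$$

A maximizing sequence therefore has bounded mass, and it has a weak limit point $\nu$. This limit lies in $\mathcal M$, because concavity of $\lambda$ and the bound $\lambda(q)\ge(1-q)\lambda(0)$ are preserved.

The optimal control for $\nu$ is a continuous square integrable martingale. Using it as a trial control along the sequence gives $\limsup\mathcal V_v\le\mathcal V_v(\nu)$. Fatou's lemma applies to $\int1/\lambda$, so $\nu$ is a maximizer.

**Step 4: lower bound and gap law.** Let $\phi$ be bounded and 1-Lipschitz, and let $|\varepsilon|\le1$. In $\mathcal V_{v_A+\varepsilon\phi}(\nu)$, we may restrict to controls that do at least as well as $a=0$. For these, $\|Y^a\|_2\le C$ uniformly in $A$. We have

$$v_A(Y^a)\ge-u_1Y^a-\tfrac12u_1^2-u_1|Y^a|\,\mathbf 1_{\{v(Y^a)>A\}} .$$

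The event in the last term has probability at most $C/A$, and $u_1\in L^2$. The mean of that term therefore tends to zero as $A\to\infty$, uniformly in $a$. Also, $|Y^a-Y|^2\le\lambda(0)\int(a_q-u_q)^2d\nu$. Equation (4) with $\nu'=\nu$ now gives

$$\liminf_{A\to\infty}\mathcal V_{v_A+\varepsilon\phi}(\nu)\ge\mathcal V_v(\nu)+\varepsilon\,\mathbb E\phi(Y)-\tfrac12\lambda(0)\varepsilon^2 .$$

By (21) and $v\ge v_A$, we have in probability

$$\frac1N\min_x\Big[W_N+\varepsilon\sum_\mu\phi(r_\mu)\Big]\ge e+\alpha\varepsilon\,\mathbb E\phi(Y)-\tfrac12\alpha\lambda(0)\varepsilon^2-o(1).$$

Taking $\varepsilon=0$ proves the convergence of the energy. Next, evaluate the bracket at a minimizer of $W_N$, use Step 2, and let $\varepsilon\to0$ with either sign. This gives $M^{-1}\sum\phi(r_\mu)\to\mathbb E\phi(Y)$. ∎

## Appendix C. Proof of Lemma 4

Let $\tau=\Psi'/\Psi=s+\gamma_1(s)/\Phi(s)$ and $k=\tau(0)^2=2/\pi$. Sampford's inequalities for the Mills ratio [19] state that $\tau$ is increasing and convex, and that

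$$\tau(s)\,(2\tau(s)-s)>1.\tag{23}$$

We also need

$$\tau(s)\,\tau(-s)\ge k.\tag{24}$$

To prove (24), take two standard Gaussians $\eta_1,\eta_2$ with correlation $x$. Differentiate $\mathbb P(\eta_1>s>\eta_2)$ and $\mathbb E[(s-\eta_1)_-(\eta_2-s)_-]$ in $x$, and integrate from 0 to 1. This gives

$$\Phi(s)\Phi(-s)=\int_0^1\frac{e^{-s^2/(1+x)}\,dx}{2\pi\sqrt{1-x^2}},\qquad\tau(s)\tau(-s)\,\Phi(s)\Phi(-s)=\int_0^1\frac{x\,e^{-s^2/(1+x)}\,dx}{2\pi\sqrt{1-x^2}} .$$

The exponential is nondecreasing in $x$. By Chebyshev's integral inequality, the ratio of the two integrals is at least its value $2/\pi$ at $s=0$.

**The region $s\le-2$.** We have $\tilde m=(1-\vartheta)\tau(s)$, and $m\ge|s|$ by (12). Inequality (23) gives $|s|\tau(s)>2|s|/(\sqrt{s^2+8}+|s|)>2/3$. Hence

$$w(1-w)\le1-w=Q\Big(\frac1{m\,\tau(s)}-\rho\Big)\le\Big(\frac12+b^2\Big)Q,$$

so $j_b\ge Q/2$.

If $b=0$, then $w=Q$ and $j_0=Q^2>0$ everywhere, which completes the proof in that case. From now on $b>0$.

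Put $\tau_1=\tau(s)$, $\tau_2=\tau(-bs)/b$ and $K=\tau_1\tau_2$. Then $Q=K\vartheta(1-\vartheta)$ and $s=(1-\vartheta)\tau_1-\vartheta\tau_2$. Substituting $w=\vartheta+\rho Q$ in the definition of $j_b$ gives

$$j_b=\vartheta(1-\vartheta)(2\Sigma-1)+\rho^2Q^2,\qquad\Sigma=(b^2+\rho\vartheta)K.\tag{25}$$

We also have

$$\vartheta(0)=\frac b{1+b},\qquad-\vartheta'=\vartheta(1-\vartheta)\,[\tau(s)+b\tau(-bs)].\tag{26}$$

**The region $s\le0$.** Here $\vartheta\ge b/(1+b)$, so $\Sigma\ge bK$. Applying (23) at $s$ and at $-bs$ gives

$$(1+\vartheta)\tau_1^2>1-\vartheta K,\qquad(2-\vartheta)b^2\tau_2^2>1-(1-\vartheta)b^2K .$$

Suppose that $\Sigma\le1/2$. Both right sides are then positive, and multiplying the inequalities gives $2b^2K^2>1-\Sigma$. This contradicts $bK\le\Sigma\le1/2$. Thus $\Sigma>1/2$, and $j_b>\rho^2Q^2\ge0$.

The function $\Psi'$ is log-convex, being a Laplace transform. Also $(\log D)''=1-\rho w\le1$. Therefore $(\log Q)''\ge-2$. At the origin,

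$$Q(0)=\frac k{(1+b)^2},\qquad w(0)=\frac{b+k(1-b)}{1+b}\ge\frac12,\qquad Q'(0)=m(0)\,(1-2w(0))\le0 .$$

It follows that $Q(s)\ge Q(0)e^{-s^2}$ for $s\le0$. Since $\int_{-\infty}^0e^{-2s^2}ds=1/(2\sqrt k)$,

$$\int_{-\infty}^0j_b\,ds>\frac{k^{3/2}(1-b)^2}{2(1+b)^2}.\tag{27}$$

**The region $s\ge0$.** By (24) and the monotonicity of $\tau$, we have $K\ge k/b$. If $2kb\ge1$, then (25) gives $j_b\ge0$, and the lemma follows.

Suppose that $2kb<1$, and put $k_1=2-k+2k^2$. Using $1-\vartheta\ge1/(1+b)$ in (25), we get

$$\frac{j_b}{\vartheta(1-\vartheta)}\ge-(1-2kb)+\frac{\rho k\,[k+(2-k)b]}{b^2}\,\vartheta\ge-(1-2kb)+\frac{\rho kk_1}b\,\vartheta .$$

Convexity and monotonicity of $\tau$ give $\tau(s)+b\tau(-bs)\ge(1+b)\sqrt k$. Changing the integration variable from $s$ to $\vartheta$ by (26), we obtain

$$\int_0^\infty(j_b)_-\,ds\le\frac1{(1+b)\sqrt k}\cdot\frac{b\,(1-2kb)^2}{2\rho kk_1}.\tag{28}$$

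Set $x=b/(1-b)$, so that $0<(2k-1)x<1$. The ratio of the right side of (28) to the right side of (27) is

$$\frac{x\,[1-(2k-1)x]^2}{k^3k_1}\le\frac4{27(2k-1)}\cdot\frac1{k^3k_1}<\frac{0.543}{0.560}<1 .$$

This proves the lemma. ∎

## References

[1] C. S. O'Hern, L. E. Silbert, A. J. Liu and S. R. Nagel, *Phys. Rev. E* **68**, 011306 (2003).

[2] M. Wyart, *Phys. Rev. Lett.* **109**, 125502 (2012).

[3] P. Charbonneau, J. Kurchan, G. Parisi, P. Urbani and F. Zamponi, *Nat. Commun.* **5**, 3725 (2014).

[4] S. Franz and G. Parisi, *J. Phys. A* **49**, 145001 (2016).

[5] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, *SciPost Phys.* **2**, 019 (2017).

[6] G. Parisi and F. Zamponi, *A proof of an identity for the critical exponents of jamming*, arXiv:2606.03300 (2026).

[7] OpenAI, *The free energy of the spherical random perceptron*, preprint, 24 September 2026, github.com/openai/math.

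[8] OpenAI, *Microscopic jamming in the negative spherical perceptron*, preprint, 24 September 2026, github.com/openai/math.

[9] A. Donev, R. Connelly, F. H. Stillinger and S. Torquato, *Phys. Rev. E* **75**, 051304 (2007).

[10] C. Brito, H. Ikeda, P. Urbani, M. Wyart and F. Zamponi, *Proc. Natl. Acad. Sci. USA* **115**, 11736 (2018).

[11] H. Ikeda, P. Urbani and F. Zamponi, *Mean field theory of jamming of nonspherical particles*, *J. Phys. A* **52**, 344001 (2019).

[12] H. Ikeda, C. Brito and M. Wyart, *Infinitesimal asphericity changes the universality of the jamming transition*, arXiv:1908.02091.

[13] M. Boué and P. Dupuis, *Ann. Probab.* **26**, 1641 (1998).

[14] A. Auffinger and W.-K. Chen, *Commun. Math. Phys.* **335**, 1429 (2015).

[15] W.-K. Chen and A. Sen, *Commun. Math. Phys.* **350**, 129 (2017).

[16] A. Jagannath and I. Tobasco, *Commun. Math. Phys.* **352**, 979 (2017).

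[17] A. Prékopa, *Acta Sci. Math. (Szeged)* **34**, 335 (1973).

[18] K. D. Elworthy and X.-M. Li, *J. Funct. Anal.* **125**, 252 (1994).

[19] M. R. Sampford, *Ann. Math. Statist.* **24**, 130 (1953).
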